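\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Speed limits for information loss\\ in scalar Fokker-Planck channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Fokker-Planck channel loses information about its input at a rate equal to half the mutual Fisher information. We ask how large this quantity can be when the drift, the diffusion coefficient, and the input are all chosen freely. We treat scalar, time-homogeneous, non-explosive channels with smooth coefficients and nonvanishing noise. At an unobserved exponential time of rate $\lambda$, the mutual Fisher information is at most $2(1+\log 2)\lambda$, and this constant is optimal. If the channel has a stationary law and the input is at KL divergence $K$ from it, then the mutual Fisher information at time $t$ is at most $60\sqrt{1+K}/t$, and the information lost between times $s$ and $t$ is at most $\frac12\log\frac ts+\frac12\log(1+K)+5$. An example matches these two bounds up to a multiplicative and an additive constant, respectively. Such universal bounds fail in two dimensions.
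\end{abstract}

\section{Introduction}

Identities linking information to estimation are most useful when the estimation side can be bounded. In the Gaussian channel $X_t=X_0+\sqrt tZ$, De Bruijn's identity \cite{Sta59} and the I-MMSE relation \cite{GSV05} show that $I(X_0;X_t)$ decreases at rate at most $1/(2t)$. Whatever the input, doubling the time costs at most half a bit.

Wibisono, Jog, and Loh \cite{WJL17} extended these identities to channels defined by stochastic differential equations (SDEs). They showed that the rate of information loss is half of a quantity they named the \emph{mutual Fisher information}. Later work studied the convexity of mutual information in time \cite{WJ18a,WJ18b,ZFGW25}, extended the identities to processes with jumps \cite{FZGW25}, and proved that information decays at least exponentially fast under log-Sobolev or convexity assumptions \cite{LMW24}.

Less is known in the opposite direction, where one wants to guarantee that a system does not forget too quickly. The bounds in \cite{WJL17} use explicit Gaussian transition densities. The Li-Yau inequality \cite{LY86} gives a bound of order $1/t$, but under a curvature assumption. Speed limits from stochastic thermodynamics \cite{ID20,Kar23} apply to general dynamics. For mutual information, however, they involve unknown features of the joint law of input and output, such as the variance of the information density. None of these results says whether a well-designed drift, with many wells and barriers, can hold a large amount of information until time $t$ and lose it by time $2t$.

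We answer this question for smooth, non-explosive, time-homogeneous scalar channels, with no convexity or growth assumptions. First, we find the exact supremum of the mutual Fisher information at an exponential time, over all such channels and all inputs. We then bound the rate of loss at a fixed time, and the total loss over a time interval, using only the times involved and the relative entropy that the channel dissipates. In particular, when a stationary law exists, losing $n$ nats between times $t$ and $2t$ requires an input at KL divergence at least $\frac12e^{2n-10}-1$ from it. The exponent $2n$ cannot be improved.

Section~\ref{SecBackground} fixes the model and recalls the identities we need. Section~\ref{SecMain} states the bounds and examines their sharpness and scope. Section~\ref{SecDiscussion} lists open questions. All proofs are in the appendices.

\section{Background and problem setup}
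\label{SecBackground}

Logarithms are natural, $H$ denotes entropy, and $K(\cdot\,\|\,\cdot)$ denotes KL divergence.

\subsection{Scalar Fokker-Planck channels}

By a \emph{scalar channel} we mean an SDE
\begin{equation}\label{Eq:SDE}
dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t
\end{equation}
on an open interval $\X\subseteq\R$, where $a$ and $\sigma>0$ are smooth and do not depend on time, and solutions never leave $\X$. The input $X_0$ is independent of $W$ and may have any law $p_0$ on $\X$. We write $b=\sigma^2$ and let $p_t$ be the density of $X_t$. The speed density and the generator are
\[
m(x)=\frac1{b(x)}\exp\Big(\int^x\frac{2a}{b}\Big),\qquad
Lf=af'+\tfrac12bf''=\frac{(bmf')'}{2m}.
\]
We abbreviate $m(y)\,dy$ to $dm$. If $m$ is integrable, we normalize it to be the stationary density $p_\infty$. The transition law is $q_t(x,y)\,dm(y)$, where $q_t$ is smooth, positive, and symmetric. We set $\rho_t=p_t/m$.

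\subsection{Mutual Fisher information and dissipation}

We use the mutual Fisher information in its mmse form \cite[Theorems 2 and 4]{WJL17}:
\begin{equation}\label{Eq:J}
J_b(X;Y)=\min_T\E\Big[b(Y)\big(\partial_y\log p_{Y|X}(Y|X)-T(Y)\big)^2\Big].
\end{equation}
The minimizer is $T=(\log p_Y)'$. The \emph{dissipation}, or entropy production, on $[s,t]$ is the integrated relative Fisher information
\[
\Sigma(s,t)=\frac12\int_s^tJ_b(p_u\,\|\,m)\,du
=\frac12\int_s^t\E\big[b(X_u)\,(\log\rho_u)'(X_u)^2\big]\,du .
\]
It is computed from the marginal laws alone, and it vanishes for a stationary input. We need Theorems 6 and 7 of \cite{WJL17} in an integrated form that holds without decay assumptions.

\begin{lemma}\label{Lem:Id} [Proof in Appendix~\ref{AppId}]
For every scalar channel, every input, and $0<s<t$,
\begin{equation}\label{Eq:Id}
\frac12\int_s^tJ_b(X_0;X_u)\,du=I(X_0;X_s\,|\,X_t),\qquad
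\Sigma(s,t)=\E\log\frac{\rho_s(X_s)}{\rho_t(X_t)} .
\end{equation}
If $p_\infty$ exists, then $\Sigma(0,\infty)\le K(p_0\,\|\,p_\infty)$.
\end{lemma}

By the chain rule, $I(X_0;X_s)=I(X_0;X_t)+I(X_0;X_s\,|\,X_t)$. Thus $I(X_0;X_s\,|\,X_t)$ is the information lost between times $s$ and $t$.

\subsection{The Green function}

Fix $\lambda>0$. The Green function of a scalar channel factorizes \cite{IM65}, \cite[Ch.~II]{BS02}:
\[
G(x,y):=\int_0^\infty e^{-\lambda t}q_t(x,y)\,dt=f_+(x\wedge y)\,f_-(x\vee y).
\]
Here $f_\pm$ are positive solutions of $Lf=\lambda f$. The function $f_+$ is increasing and tends to infinity at the right end of $\X$, while $f_-$ is decreasing and tends to infinity at the left end. With
\[
g=f_+f_-,\qquad \alpha=f_+'/f_+,\qquad \beta=-f_-'/f_-,
\]
their Wronskian satisfies
\begin{equation}\label{Eq:Wr}
b\,m\,g\,(\alpha+\beta)=2 .
\end{equation}

\section{Main results}
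\label{SecMain}

We begin with a random observation time, where the answer is exact. We then pass to fixed times and to time intervals.

\subsection{Observation at an exponential time}

Let $\tau$ be exponential with rate $\lambda$ and independent of the process. The receiver sees $X_\tau$ but not $\tau$. For each output, the score of this channel takes only two values, according to the side on which the input lies. Hence $J_b(X_0;X_\tau)$ is a weighted mmse for estimating the single bit $\mathbf 1\{X_0<X_\tau\}$. The weight can be arbitrarily large, but the weighted error cannot.

\begin{theorem}\label{Thm:Exp} [Proof in Appendix~\ref{AppExp}]
For every scalar channel and every input,
\[
J_b(X_0;X_\tau)\le 2(1+\log2)\,\lambda .
\]
The constant is optimal, even for $\sigma\equiv1$ and $X_0$ uniform on $[-1,1]$.
\end{theorem}

\subsection{Rate of information loss}

Let $F_t=\E[(\partial_t\log q_t)(X_0,X_t)^2]$ be the Fisher information that the pair $(X_0,X_t)$ carries about the elapsed time.

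\begin{theorem}\label{Thm:Rate} [Proof in Appendix~\ref{AppRate}]
For every scalar channel, every input, and $0<h\le t$,
\begin{align}
J_b(X_0;X_t)&\le15\sqrt{F_t},\label{Eq:Rate1}\\
J_b(X_0;X_t)&\le\frac{60}{h}\sqrt{1+\Sigma(t-h,t)}.\label{Eq:Rate2}
\end{align}
In particular, if $p_\infty$ exists, then $J_b(X_0;X_t)\le\frac{60}t\sqrt{1+K(p_0\,\|\,p_\infty)}$.
\end{theorem}

In the general speed limit for mutual information \cite[Section VII]{Kar23}, the factor $\sqrt{F_t}$ is multiplied by the standard deviation of the information density, which can be arbitrarily large. For scalar channels, \eqref{Eq:Rate1} replaces that factor by an absolute constant. The bound \eqref{Eq:Rate2} no longer refers to the joint law at all.

\subsection{Total information loss}

Integrating \eqref{Eq:Rate2} gives a loss of order $\sqrt\Sigma$ per doubling of time. The true loss is exponentially smaller, so the peak rate can be sustained only briefly.

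\begin{theorem}\label{Thm:Loss} [Proof in Appendix~\ref{AppLoss}]
For every scalar channel, every input, and $0<h\le s<t$,
\[
I(X_0;X_s\,|\,X_t)\le\frac12\log\Big(1+\frac{t-s}h\Big)+\frac12\log\big(1+\Sigma(s-h,t+h)\big)+5 .
\]
In particular, if $p_\infty$ exists, then
\begin{equation}\label{Eq:Loss}
I(X_0;X_s)\le I(X_0;X_t)+\frac12\log\frac ts+\frac12\log\big(1+K(p_0\,\|\,p_\infty)\big)+5 .
\end{equation}
\end{theorem}

The term $\frac12\log\frac ts$ is the worst-case loss of the Gaussian channel. Up to a constant, any further loss must be paid for by dissipation, at an exponential price. For a stationary input, a direct argument gives better constants and determines the mutual information to within $1.2$ nats.

\begin{theorem}\label{Thm:Stat} [Proof in Appendix~\ref{AppStat}]
For every scalar channel with stationary input $X_0\sim p_\infty$, and $0<s<t$,
\[
I(X_0;X_s\,|\,X_t)\le\frac12\log\frac{2\pi t}s+\log\Big(1+\frac s{4t}\Big),\qquad
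J_b(X_0;X_t)\le\frac{4.5}t .
\]
Moreover, with $\lambda=1/t$,
\[
\E\log(\lambda g(X_0))-1.2\le I(X_0;X_t)\le\E\log(\lambda g(X_0)).
\]
\end{theorem}

\subsection{Special cases}

\subsubsection{Brownian motion}
Here $X_\tau-X_0$ has a Laplace law with Fisher information $2\lambda$. Thus $J_b(X_0;X_\tau)\le2\lambda$, and equality is approached by wide Gaussian inputs. By Theorem~\ref{Thm:Exp}, general coefficients raise the supremum by exactly the factor $1+\log2$.

\subsubsection{Ornstein-Uhlenbeck process}
Let $a(x)=-\nu x$ with $\nu>0$, and $\sigma\equiv1$. By \cite{WJL17},
\[
J_b(X_0;X_t)=\frac{2\nu}{1-e^{-2\nu t}}-J(X_t),
\]
where $J$ is the usual Fisher information. This exceeds $2\nu$ for wide Gaussian inputs, so no bound at a fixed time can depend on $t$ alone. For the stationary input, as $\nu\to0$, we have $tJ_b(X_0;X_t)\to1$ and $I(X_0;X_s\,|\,X_t)\to\frac12\log\frac ts$. Hence Theorem~\ref{Thm:Stat} has the right dependence on time.

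\subsubsection{Saturating restoring force}
Let $a(x)=-\tanh x$ and $\sigma\equiv1$. Distant inputs travel toward the origin at nearly unit speed and are forgotten soon after they arrive. This one channel shows that Theorems~\ref{Thm:Rate} and~\ref{Thm:Loss} have the right dependence on $K=K(p_0\,\|\,p_\infty)$.

\begin{theorem}\label{Thm:Sharp} [Proof in Appendix~\ref{AppSharp}]
Consider the channel $dX_t=-\tanh(X_t)\,dt+dW_t$.
\begin{enumerate}
\item[(i)] Let $t\ge1$, $0<s\le t/4$, and let $X_0$ be uniform on $[t/3,t/2]$. Then $K\to\infty$ as $t\to\infty$, and
\[
I(X_0;X_s)\ge I(X_0;X_t)+\frac12\log\frac ts+\frac12\log(1+K)-7 .
\]
\item[(ii)] There are $c>0$ and a sequence of inputs and times, with $K\to\infty$, along which $J_b(X_0;X_t)\ge c\sqrt{1+K}/t$.
\end{enumerate}
\end{theorem}

\subsection{Multivariate and time-dependent channels}

The identities of \cite{WJL17} hold in every dimension and for time-dependent coefficients. Our bounds do not. If a stationary Ornstein-Uhlenbeck process with $\nu=1$ is run on an increasing deterministic clock $c(t)$, nothing is dissipated, yet $I(X_0;X_t)=-\frac12\log(1-e^{-2c(t)})$ can drop by any amount between two given times.

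Theorem~\ref{Thm:Exp} already fails for planar Brownian motion with a Gaussian input. There $J(X_\tau)$ is finite, while the logarithmic singularity of the Green function makes $J(X_\tau\,|\,X_0)$ diverge like $\int_0 dr/(r\log\frac1r)$. The fixed-time bounds in terms of dissipation fail in the plane even at equilibrium.

\begin{theorem}\label{Thm:Plane} [Proof in Appendix~\ref{AppPlane}]
There is a sequence of time-homogeneous channels on $\R^2$ with the following properties. Each has smooth coefficients and a uniformly positive definite diffusion matrix, and is reversible with respect to the standard Gaussian law. With this law as input, $I(X_0;X_s)-I(X_0;X_t)\to\infty$ for all $0<s<t$.
\end{theorem}

\section{Discussion and future work}
\label{SecDiscussion}

In \cite{WJL17}, relative entropy and mutual information decay according to two parallel identities. For time-homogeneous scalar channels, we have shown that the first decay controls the second, uniformly over the coefficients.

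Only the constant in Theorem~\ref{Thm:Exp} is claimed to be optimal. It would be interesting to find the supremum of $tJ_b(X_0;X_t)$ over stationary scalar channels, which we have placed in $[1,4.5]$. One may also ask which structural assumptions restore \eqref{Eq:Rate1} in higher dimensions. Finally, the Green function of a birth-death chain factorizes as well, which suggests looking for discrete versions of our bounds.

\begin{thebibliography}{99}
\bibitem{Sta59} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol. 2, 1959.
\bibitem{GSV05} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{WJL17} A. Wibisono, V. Jog, and P.-L. Loh, ``Information and estimation in Fokker-Planck channels,'' in \emph{Proc. IEEE ISIT}, 2017. arXiv:1702.03656.
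\bibitem{WJ18a} A. Wibisono and V. Jog, ``Convexity of mutual information along the heat flow,'' arXiv:1801.06968.
\bibitem{WJ18b} A. Wibisono and V. Jog, ``Convexity of mutual information along the Ornstein-Uhlenbeck flow,'' arXiv:1805.01401.
\bibitem{ZFGW25} J. Zou, L. Fan, J. Gao, and J. Wang, ``Convexity of mutual information along the Fokker-Planck flow,'' arXiv:2501.05094.
\bibitem{FZGW25} L. Fan, J. Zou, J. Gao, and J. Wang, ``Differential properties of information in jump-diffusion channels,'' arXiv:2501.05708.
\bibitem{LMW24} J. Liang, S. Mitra, and A. Wibisono, ``Characterizing dependence of samples along the Langevin dynamics and algorithms via contraction of $\Phi$-mutual information,'' arXiv:2402.17067.
\bibitem{LY86} P. Li and S.-T. Yau, ``On the parabolic kernel of the Schr\"odinger operator,'' \emph{Acta Math.}, vol. 156, 1986.
\bibitem{ID20} S. Ito and A. Dechant, ``Stochastic time evolution, information geometry, and the Cram\'er-Rao bound,'' arXiv:1810.06832.
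\bibitem{Kar23} J. Karbowski, ``Bounds on the rates of statistical divergences and mutual information via stochastic thermodynamics,'' arXiv:2308.05597.
\bibitem{IM65} K. It\^o and H. P. McKean, \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.
\bibitem{BS02} A. N. Borodin and P. Salminen, \emph{Handbook of Brownian Motion}, 2nd ed. Birkh\"auser, 2002.
\bibitem{FOT11} M. Fukushima, Y. Oshima, and M. Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter, 2011.
\bibitem{DH87} E. B. Davies and E. M. Harrell, ``Conformally flat Riemannian metrics, Schr\"odinger operators, and semiclassical approximation,'' \emph{J. Differential Equations}, vol. 66, 1987.
\bibitem{LZ88} T. J. Lyons and W. Zheng, ``A crossing estimate for the canonical process on a Dirichlet space and a tightness result,'' \emph{Ast\'erisque}, vol. 157--158, 1988.
\bibitem{LGU20} K. Liu, Z. Gong, and M. Ueda, ``Thermodynamic uncertainty relation for arbitrary initial states,'' \emph{Phys. Rev. Lett.}, vol. 125, 140602, 2020.
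\bibitem{KS20} T. Koyuk and U. Seifert, ``Thermodynamic uncertainty relation for time-dependent driving,'' arXiv:2005.02312.
\bibitem{Sht87} Yu. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol. 23, 1987.
\bibitem{Won64} E. Wong, ``The construction of a class of stationary Markoff processes,'' in \emph{Proc. Sympos. Appl. Math.}, vol. 16, 1964.
\end{thebibliography}

\appendices

\section{Proofs of lemmas}

We write $P_t$ for the transition semigroup and $\E_x$ for expectation with input $x$. We use the following standard facts about scalar diffusions \cite{IM65,BS02,FOT11}.

\begin{enumerate}
\item[(P1)] The semigroup is symmetric on $L^2(m)$, and $-\int f_2Lf_1\,dm=\frac12\int bf_1'f_2'\,dm$ whenever $f_1$ is in the domain of $L$ and $f_2$ is in the form domain. The form domain is stable under Lipschitz maps of one or two variables that vanish at the origin. The function $q_t(x,\cdot)$ is in the domain of $L$. The operator $(\lambda-L)^{-1}$ has kernel $G$, and $\int\lambda G(x,\cdot)\,dm=1$.
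\item[(P2)] By interior parabolic estimates, $(t,x)\mapsto q_t(x,\cdot)$ is a smooth map into $L^1(m)$ for $t>0$. Likewise, $\rho_t=\int q_t(x,\cdot)\,p_0(dx)$ is smooth and may be differentiated under the integral.
\item[(P3)] We have $q_t(x,y)^2\le q_t(x,x)q_t(y,y)$, and $q_t(x,x)=\int e^{-t\xi}e_x(d\xi)$ for a positive measure $e_x$ on $[0,\infty)$.
\item[(P4)] By symmetry of $q$, the reversed process $(X_{T-u})_{0\le u<T}$ is the Doob transform of \eqref{Eq:SDE} by $\rho_{T-u}$. Its generator is $L+b(\log\rho_{T-u})'\partial_x$.
\end{enumerate}

Set $\omega=\frac12\log(f_+f_-)$ and $\phi=\frac12\log(f_+/f_-)$. Then
\begin{equation}\label{Eq:DH}
G(x,y)=e^{\omega(x)+\omega(y)-|\phi(x)-\phi(y)|},
\end{equation}
a form of the Green function due to Davies and Harrell \cite{DH87}. Since $g(x)=\int(\lambda+\xi)^{-1}e_x(d\xi)$, maximizing $(\lambda+\xi)e^{-t\xi}$ over $\xi\ge0$ in (P3) gives
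\begin{equation}\label{Eq:Diag}
q_{1/\lambda}(x,y)\le\lambda e^{\omega(x)+\omega(y)},\qquad
q_{1/(2\lambda)}(x,y)\le2e^{-1/2}\lambda e^{\omega(x)+\omega(y)} .
\end{equation}
Finally, let $0\le r<t$. By the Chapman-Kolmogorov equation, $\partial_y\log q_t(X_0,X_t)$ is the conditional expectation of $\partial_y\log q_{t-r}(X_r,X_t)$ given $(X_0,X_t)$. Jensen's inequality yields
\begin{equation}\label{Eq:DP}
J_b(X_0;X_t)\le J_b(X_r;X_t).
\end{equation}

\subsection{Proof of Lemma~\ref{Lem:Id}}
\label{AppId}

A positive continuous martingale $M$ on $[0,R]$ with deterministic $M_0$ satisfies
\begin{equation}\label{Eq:Mart}
\E\Big[M_R\log\frac{M_R}{M_0}\Big]=\frac12\E\int_0^R\frac{d\langle M\rangle_u}{M_u}.
\end{equation}
To see this, apply It\^o's formula to the nonnegative convex function $z\log(z/M_0)-z+M_0$ along a localizing sequence. In the limit, Jensen's inequality gives one direction and Fatou's lemma gives the other.

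Let $r_u(x,y)=q_u(x,y)/\rho_u(y)$. This is the density, relative to $p_0$, of the law of $X_0$ given $X_u=y$. For fixed $x$, and conditionally on $X_t$, the process $M_u=r_{t-u}(x,X_{t-u})$ is a martingale of the reversed process on $[0,t-s]$. Apply \eqref{Eq:Mart}, and average over $X_t$ and over an independent $x\sim p_0$. The left side becomes
\[
\E\log\frac{r_s(X_0,X_s)}{r_t(X_0,X_t)}=I(X_0;X_s\,|\,X_t),
\]
and the right side becomes $\frac12\int_s^tJ_b(X_0;X_u)\,du$.

For the second identity, start the channel at $y$ and take $M_u=\rho_{t-u}(X_u)$ on $[0,t-s]$. Integrate \eqref{Eq:Mart} against $dm(y)$ and use the symmetry of $q$. If $K(p_0\,\|\,p_\infty)$ is finite, the identity reads $\Sigma(s,t)=K(p_s\,\|\,p_\infty)-K(p_t\,\|\,p_\infty)$. This is at most $K(p_0\,\|\,p_\infty)$ by data processing. \qed

We record one more consequence of \eqref{Eq:Mart}. Let $\Phi_t(x)=\int(\partial_xq_t(x,\cdot))^2/q_t(x,\cdot)\,dm$ be the Fisher information about the starting point. Taking $M_u=q_{t-u}(X_u,y)$ and integrating against $dm(y)$ gives
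\begin{equation}\label{Eq:Fwd}
\frac12\int_0^s\E\big[(b\,\Phi_{t-u})(X_u)\big]\,du=\E\log\frac{q_{t-s}(X_s,X_t)}{q_t(X_0,X_t)} .
\end{equation}

\subsection{A displacement estimate}

For a function $\chi$ with locally Lipschitz derivative, let $\En_T(\chi)=\E\int_0^T(b\chi'^2)(X_u)\,du$. The next proof uses the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ88}.

\begin{lemma}\label{Lem:Disp}
Suppose $\Sigma=\Sigma(0,T)$ is finite. Then
\[
\E|\chi(X_T)-\chi(X_0)|\le\sqrt{\En_T(\chi)}\,\big(1+\sqrt{\Sigma/2}\big),\qquad
\En_T(\omega)+\En_T(\phi)\le4\lambda T+2\Sigma .
\]
For a stationary input, $\E(\chi(X_T)-\chi(X_0))^2\le\En_T(\chi)$ and $\En_T(\omega)+\En_T(\phi)\le2\lambda T$.
\end{lemma}

\begin{proof}
By Fatou's lemma and monotone convergence, it suffices to argue on $[\varepsilon,T]$ and let $\varepsilon\to0$. Let $\Delta$ be the increment of $\chi(X)$ on this interval. Define the following integrals along the path:
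\[
Q=\int b\chi'^2\,du,\qquad D=\int b(\log\rho_u)'^2\,du,\qquad R=\int b\chi'(\log\rho_u)'\,du .
\]
Then $|R|\le\sqrt{QD}$ and $\E D\le2\Sigma$. It\^o's formula, applied forward and then backward using (P4), gives
\[
\Delta=M+\int L\chi\,du,\qquad-\Delta=\widehat M+\int L\chi\,du+R .
\]
Here $M$ and $\widehat M$ are terminal values of local martingales started at zero, each with quadratic variation $Q$. Subtracting gives $2\Delta=M-\widehat M-R$. This proves both bounds on the increment, since $R=0$ in the stationary case.

Now take $\chi=\log f_\pm$, so that $2L\chi=2\lambda-b\chi'^2$. Adding the two equations gives $Q\le2\lambda T+M+\widehat M+R$. Since $R\le(Q+D)/2$, for $0<\delta<\frac12$ we obtain
\[
(\tfrac12-\delta)Q\le2\lambda T+\tfrac12D+(M-\tfrac\delta2Q)+(\widehat M-\tfrac\delta2Q).
\]
We have $\E e^{\delta M-\delta^2Q/2}\le1$, and likewise for $\widehat M$. So the last two terms have integrable positive parts and nonpositive means. Letting $\delta\to0$ gives $\E Q\le4\lambda T+2\Sigma$. When $R=0$, the same argument gives $\E Q\le2\lambda T$. To finish, note that $\omega'^2+\phi'^2=\frac12(\alpha^2+\beta^2)$.
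\end{proof}

\subsection{Sensitivity to the time and to the starting point}

\begin{lemma}\label{Lem:Sens}
For every input and $h>0$, both $h^2F_h$ and $\int_0^{h/2}\E[(b\,\Phi_{h-u})(X_u)]\,du$ are at most $14+4\Sigma(0,h)$.
\end{lemma}

\begin{proof}
Assume $\Sigma=\Sigma(0,h)$ is finite, take $\lambda=2/h$, and define
\[
A_1=\E\log\frac{q_{h/2}(X_0,X_{h/2})}{q_h(X_0,X_h)},\qquad
A_2=\E\log\frac{q_{h/2}(X_{h/2},X_h)}{q_h(X_0,X_h)} .
\]
Jensen's inequality gives $\E\log[\lambda G(X_0,X_h)/q_h(X_0,X_h)]\le0$. Together with \eqref{Eq:DH} and \eqref{Eq:Diag}, this implies
\begin{align*}
A_1&\le\E|\omega(X_{h/2})-\omega(X_h)|+\E|\phi(X_h)-\phi(X_0)|,\\
A_2&\le\E|\omega(X_{h/2})-\omega(X_0)|+\E|\phi(X_h)-\phi(X_0)| .
\end{align*}
By Lemma~\ref{Lem:Disp} and the Cauchy-Schwarz inequality, each right side is at most
\[
\sqrt{2(8+2\Sigma)}\,\big(1+\sqrt{\Sigma/2}\big)\le4\sqrt3\,(1+\Sigma/4)\le7+2\Sigma .
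\]
By \eqref{Eq:Fwd}, the integral in the statement equals $2A_2$.

It remains to show $h^2F_h\le2A_1$. This is a form of the thermodynamic uncertainty relation \cite{LGU20,KS20}, which we prove directly. Let $\Sigma_x$ be the dissipation on $[h/2,h]$ for the input $x$. Lemma~\ref{Lem:Id} gives $\int\Sigma_x\,p_0(dx)=A_1$. Let $f$ be smooth with compact support and set $f_u=P_{h-u}f$. By (P1), for each $u\in[h/2,h]$,
\[
\partial_hP_hf(x)=\int q_u(x,\cdot)\,Lf_u\,dm=-\frac12\int b\,\partial_yq_u(x,\cdot)\,f_u'\,dm .
\]
The process $f_u(X_u)$ is a bounded martingale, so $\E_x\int_{h/2}^h(bf_u'^2)(X_u)\,du\le\E_xf(X_h)^2$. Integrating over $u$ and applying the Cauchy-Schwarz inequality, we get
\[
\frac h2\Big|\int f\,\partial_hq_h(x,\cdot)\,dm\Big|\le\frac12\sqrt{2\Sigma_x}\,\sqrt{\E_xf(X_h)^2}.
\]
By duality, $h^2\,\E_x(\partial_h\log q_h)(x,X_h)^2\le2\Sigma_x$. Averaging over $x$ completes the proof.
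\end{proof}

\section{Bounds on the mutual Fisher information}

\subsection{Proof of Theorem~\ref{Thm:Exp}}
\label{AppExp}

Given $X_0=x$, the output has density $\lambda G(x,y)m(y)$. Define
\[
U(y)=\int_{x<y}\frac{f_+(x)}{f_+(y)}\,p_0(dx),\qquad
V(y)=\int_{x>y}\frac{f_-(x)}{f_-(y)}\,p_0(dx).
\]
For almost every $y$, the output density is $\lambda gm(U+V)$, and the posterior probability of $\{X_0<y\}$ is $U/(U+V)$. The score $\partial_y\log G(x,y)$ equals $-\beta(y)$ if $x<y$ and $\alpha(y)$ if $x>y$. Its posterior variance is therefore $(\alpha+\beta)^2UV/(U+V)^2$. By \eqref{Eq:J} and \eqref{Eq:Wr},
\begin{equation}\label{Eq:UV}
J_b(X_0;X_\tau)=2\lambda\int_\X(\alpha+\beta)\frac{UV}{U+V}\,dy .
\end{equation}

\emph{Upper bound.} On the closed positive quadrant with the origin removed, define
\[
\Psi(U,V)=
\begin{cases}
U\log\frac{2U}{U+V},&V\le U,\\[2pt]
-V\log\frac{2V}{U+V},&V\ge U.
\end{cases}
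\]
For $V\le U$, the partial derivatives are
\begin{equation}\label{Eq:Partials}
\Psi_U=\log\frac{2U}{U+V}+\frac V{U+V},\qquad\Psi_V=-\frac U{U+V}.
\end{equation}
Since $\Psi(U,V)=-\Psi(V,U)$, it follows that $\Psi$ is $C^1$ and satisfies everywhere
\begin{equation}\label{Eq:Bell}
\Psi_U\ge\frac V{U+V},\qquad-\Psi_V\ge\frac U{U+V},\qquad\Psi_U-\Psi_V\le1+\log2 .
\end{equation}

Suppose first that $p_0$ has finite support, and follow $\Psi(U(y),V(y))$ as $y$ increases. Between atoms we have $U'=-\alpha U$ and $V'=\beta V$, so \eqref{Eq:Bell} gives
\[
\frac{d\Psi}{dy}\le-(\alpha+\beta)\frac{UV}{U+V}.
\]
At an atom of mass $k$, the pair $(U,V)$ jumps to $(U+k,V-k)$, and $\Psi$ increases by at most $(1+\log2)k$. Before the first atom, $U=0$ and $\Psi\le0$. After the last atom, $V=0$ and $\Psi\ge0$. Hence the integral in \eqref{Eq:UV} is at most $1+\log2$.

A general $p_0$ is a weak limit of finitely supported laws. The corresponding functions $U$ and $V$ converge at every $y$ that is not an atom of $p_0$, so Fatou's lemma extends the bound.

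\emph{Optimality.} Take $a(x)=-v\tanh(vx)$, $\sigma\equiv1$, and $p_0$ uniform on $[-1,1]$, and let $v\to\infty$. With $k=\sqrt{v^2+2\lambda}$, direct substitution shows that $f_\pm(x)\propto e^{\pm kx}(k\cosh vx\mp v\sinh vx)$. Thus
\[
\alpha(x)=\frac{2\lambda}{k-v\tanh vx},\qquad\beta(x)=\frac{2\lambda}{k+v\tanh vx}.
\]
On $(-1,0)$ we have $\alpha\le2\lambda/v$, and $\beta\to\infty$ pointwise. Therefore $U(y)\ge e^{-2\lambda/v}(y+1)/2$ and $V(y)\to0$ there, while $U,V\le1$.

Consider $U\log\frac{2U}{U+V}$ on all of $[-1,0]$. It vanishes at both ends, because $U(-1)=0$ and $U(0)=V(0)$. Differentiate it using \eqref{Eq:Partials}, $U'=\frac12-\alpha U$, and $V'=-\frac12+\beta V$. The first expression in \eqref{Eq:Partials} is always at most $2$, so
\[
\int_{-1}^0\beta\frac{UV}{U+V}\,dy\ge\frac12\int_{-1}^0\Big(1+\log\frac{2U}{U+V}\Big)dy-\frac{4\lambda}v .
\]
By dominated convergence, the right side tends to $\frac12(1+\log2)$. By symmetry, the interval $[0,1]$ contributes as much to \eqref{Eq:UV} as $[-1,0]$. Hence $J_b(X_0;X_\tau)\to2(1+\log2)\lambda$. \qed

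\subsection{Proof of Theorem~\ref{Thm:Rate}}
\label{AppRate}

The idea is to dominate each transition density by a positive mixture of Green functions, to which Theorem~\ref{Thm:Exp} applies.

Let $S>0$ satisfy $S^2\ge F_t$, and take $\lambda=S/2$. For an input value $x$, define the following functions of $y$:
\[
q=q_t(x,\cdot),\qquad\zeta=\frac{Lq}q=\partial_t\log q,\qquad
\eta=(\lambda-\zeta)_+\,q,\qquad\tilde q=(\lambda-L)^{-1}\eta .
\]
Since $q=(\lambda-L)^{-1}[(\lambda-\zeta)q]$, we have $\tilde q\ge q$. Below, expectations are over $(x,y)=(X_0,X_t)$. From $\E\zeta=0$ and $(\zeta-\lambda)_+\le\zeta^2/(4\lambda)$, we obtain
\begin{equation}\label{Eq:Mass}
\lambda\,\E[\tilde q/q]=\iint\eta\,dm\,p_0(dx)=\lambda+\E(\zeta-\lambda)_+\le S .
\end{equation}
As $\log^2z\le z-1$ for $z\ge1$, it follows that $\E\log^2(\tilde q/q)\le1$.

\emph{Step 1: the scores of $q$ and $\tilde q$ are close.} Let $r=(q+\varepsilon)/(\tilde q+\varepsilon)$, so that $q/\tilde q\le r\le1$. By (P1), both $\log r$ and $1-r$ lie in the form domain, and
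\begin{align*}
\frac12\int b\,(q+\varepsilon)(\log r)'^2\,dm
&=\frac12\int b\,\big[q'(\log r)'+\tilde q'(1-r)'\big]\,dm\\
&=\int\zeta q\log\frac1r\,dm+\int(\eta-\lambda\tilde q)(1-r)\,dm\\
&\le\int|\zeta|\,q\log\frac{\tilde q}q\,dm+\int\eta\,dm .
\end{align*}
Let $\varepsilon\to0$ and average over $x$. Fatou's lemma, the Cauchy-Schwarz inequality, and \eqref{Eq:Mass} give
\begin{equation}\label{Eq:Step1}
\E\big[b\,((\log q)'-(\log\tilde q)')^2\big]\le4S .
\end{equation}

\emph{Step 2: the score of $\tilde q$ can be estimated from the output.} Let $\kappa$ be the average of the measures $\eta\,dm$ over $x\sim p_0$. By \eqref{Eq:Mass}, its mass lies in $[\lambda,S]$. Apply Theorem~\ref{Thm:Exp} to the input obtained by normalizing $\kappa$. This gives a function $T$ such that
\[
\iint b(y)\big(\partial_y\log G(z,y)-T(y)\big)^2G(z,y)\,dm(y)\,\kappa(dz)\le2(1+\log2)S .
\]
For each $x$, Jensen's inequality gives
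\[
\tilde q(y)\big((\log\tilde q)'(y)-T(y)\big)^2\le\int\big(\partial_y\log G(z,y)-T(y)\big)^2G(z,y)\,\eta(z)\,dm(z).
\]
Since $q\le\tilde q$, we conclude that $\E[b\,((\log\tilde q)'-T)^2]\le2(1+\log2)S$.

\emph{Step 3: conclusion.} Use the estimator $T+(\log m)'$ in \eqref{Eq:J}. By \eqref{Eq:Step1} and the triangle inequality,
\[
J_b(X_0;X_t)\le\big(2+\sqrt{2(1+\log2)}\big)^2S\le15S .
\]
This proves \eqref{Eq:Rate1}. Now apply \eqref{Eq:Rate1} and Lemma~\ref{Lem:Sens} to the channel with input $X_{t-h}$, run for time $h$. With \eqref{Eq:DP}, we get
\[
J_b(X_0;X_t)\le J_b(X_{t-h};X_t)\le\frac{15}h\sqrt{14+4\Sigma(t-h,t)},
\]
which implies \eqref{Eq:Rate2}. The last claim follows from Lemma~\ref{Lem:Id} with $h=t$. \qed

\section{Bounds on the total information loss}

\subsection{Proof of Theorem~\ref{Thm:Loss}}
\label{AppLoss}

By the Markov property, $I(X_0;X_s\,|\,X_t)\le I(X_{s-h};X_s\,|\,X_t)$. We may therefore restart the clock at $s-h$ and bound $I(X_0;X_h\,|\,X_T)$, where $T=t-s+h$. Write $n=T/h\ge1$ and $\Sigma=\Sigma(0,T+h)$, and assume $\Sigma$ is finite.

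We measure distance between inputs by the $L^1$ length of the curve of output laws. With $\|\cdot\|_1$ the norm of $L^1(m)$, define
\[
\psi(x)=\int_{x_0}^x\|\partial_zq_h(z,\cdot)\|_1\,dz,\qquad\theta(x)=\|\partial_hq_h(x,\cdot)\|_1 ,
\]
where $x_0\in\X$ is fixed.

\emph{Step 1: the drift of $\psi(X)$.} We have $bm\psi'=\|bm\,\partial_xq_h(x,\cdot)\|_1$, and the backward equation reads $\partial_x(bm\,\partial_xq_h)=2m\,\partial_hq_h$. By (P2) and the triangle inequality, $\psi'$ is locally Lipschitz and $|L\psi|\le\theta$ almost everywhere. Lemma~\ref{Lem:Sens} with input $X_u$ gives $h^2\,\E\theta(X_u)^2\le14+4\Sigma(u,u+h)$. Since $\int_0^T\Sigma(u,u+h)\,du\le h\Sigma$, we obtain
\begin{equation}\label{Eq:Drift}
\E\int_0^T|L\psi(X_u)|\,du\le\sqrt{n(14n+4\Sigma)} .
\end{equation}

\emph{Step 2: the energy of $\psi(X)$.} For $0\le u<h$, the $L^1$ contraction property of $P_u$ and the Cauchy-Schwarz inequality give
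\[
\psi'(x)^2\le\|\partial_xq_{h-u}(x,\cdot)\|_1^2\le\Phi_{h-u}(x).
\]
Cover $[0,T]$ by $\lceil2n\rceil\le3n$ consecutive intervals of length $h/2$, and apply Lemma~\ref{Lem:Sens} from the start of each. The associated windows of length $h$ lie in $[0,T+h]$ and cover almost every time at most twice. Hence
\begin{equation}\label{Eq:Energy}
\En_T(\psi)\le42n+8\Sigma .
\end{equation}

\emph{Step 3: the displacement of $\psi(X)$.} Let $\Delta=\psi(X_T)-\psi(X_0)$. If $\Sigma\le n$, then Lemma~\ref{Lem:Disp} and \eqref{Eq:Energy} give $\E|\Delta|\le\sqrt{50n}\,(1+\sqrt{\Sigma/2})$. If $\Sigma\ge n$, then It\^o's formula, \eqref{Eq:Drift}, and \eqref{Eq:Energy} give $\E|\Delta|\le\sqrt{50\Sigma}+\sqrt{18n\Sigma}$. In both cases,
\[
\E|\Delta|\le12\sqrt{n(1+\Sigma)} .
\]

\emph{Step 4: quantization.} Let $N=\lfloor\psi(X_0)\rfloor$. By the chain rule and the Markov property,
\[
I(X_0;X_h\,|\,X_T)\le H(N\,|\,X_T)+I(X_0;X_h\,|\,N,X_T)\le H(N\,|\,X_T)+I(X_0;X_h\,|\,N).
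\]
We bound the last term by an envelope argument, as in universal coding \cite{Sht87}. Each value of $N$ confines $X_0$ to an interval $C$ with $\int_C\psi'\le1$. Fix $x_1\in C$. For every $x\in C$,
\[
q_h(x,y)\le q_h(x_1,y)+\int_C|\partial_zq_h(z,y)|\,dz ,
\]
and the right side has $m$-integral at most $2$. All these output laws are thus within KL divergence $\log2$ of one fixed law. Therefore $I(X_0;X_h\,|\,N)\le\log2$.

The integer $N'=N-\lfloor\psi(X_T)\rfloor$ satisfies $\E|N'|\le\mu:=1+12\sqrt{n(1+\Sigma)}$. Comparison with the law proportional to $e^{-|k|/\mu}$ on the integers gives
\[
H(N\,|\,X_T)\le H(N')\le1+\log(1+2\mu)\le1+\log\big(27\sqrt{n(1+\Sigma)}\big).
\]
Since $1+\log54<5$, the first claim follows. Taking $h=s$ and using Lemma~\ref{Lem:Id} gives \eqref{Eq:Loss}. \qed

\subsection{Proof of Theorem~\ref{Thm:Stat}}
\label{AppStat}

Let $c=\frac12bmg'$. By \eqref{Eq:Wr}, $c=(\alpha-\beta)/(\alpha+\beta)\in[-1,1]$. Also $\phi'=(\alpha+\beta)/2$ and $c'=mLg=m(2\lambda g-bg\alpha\beta)$. These identities combine to give
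\[
\lambda gm=\tfrac12c'+\tfrac12(1-c^2)\phi' .
\]
Put $v=2\lambda t$ and $k(z)=e^{-z^2/(2v)}$. The map $\phi$ is an increasing bijection from $\X$ onto $\R$. Substituting $z=\phi(y)-\phi(x)$ and integrating by parts, we get
\begin{align*}
\int\lambda g(y)\,k(\phi(y)-\phi(x))\,dm(y)
&=\frac12\int_\R\big[k(1-c^2)-k'c\big]\,dz\\
&\le\frac12\int_\R\Big[k+\frac{k'^2}{4k}\Big]dz
=\frac{\sqrt{2\pi v}}2\Big(1+\frac1{4v}\Big)=:Z_v .
\end{align*}
Lemma~\ref{Lem:Disp} gives $\E(\phi(X_t)-\phi(X_0))^2\le v$. By Jensen's inequality,
\begin{equation}\label{Eq:Gibbs}
\E\log\frac{\lambda g(X_t)}{q_t(X_0,X_t)}\le\log Z_v+\frac12 .
\end{equation}

Choose $\lambda=1/(2s)$, so that $v=t/s$. Since $\rho_u\equiv1$, we have $I(X_0;X_s\,|\,X_t)=\E\log[q_s(X_0,X_s)/q_t(X_0,X_t)]$. By \eqref{Eq:Diag},
\[
\log\frac{q_s(X_0,X_s)}{\lambda g(X_t)}\le\log2-\frac12+[\omega(X_0)-\omega(X_t)]+[\omega(X_s)-\omega(X_t)] .
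\]
The two brackets are integrable by Lemma~\ref{Lem:Disp}, and they have mean zero by reversibility. Adding \eqref{Eq:Gibbs} gives $I(X_0;X_s\,|\,X_t)\le\log(2Z_{t/s})$, which is the first claim.

By \eqref{Eq:DP} and stationarity, $J_b(X_0;X_u)$ is nonincreasing in $u$. Lemma~\ref{Lem:Id} with $s=t/5$ then gives $\frac{2t}5J_b(X_0;X_t)\le\log(2Z_5)<1.8$, which is the second claim.

Finally, choose $\lambda=1/t$. Then $\lambda g(x)\ge q_t(x,x)=\int q_{t/2}(x,\cdot)^2\,dm\ge1$, so $\E\log(\lambda g(X_0))$ is well defined in $[0,\infty]$. We have $I(X_0;X_t)=\E\log q_t(X_0,X_t)$. The upper bound follows from \eqref{Eq:Diag}. The lower bound follows from \eqref{Eq:Gibbs}, because $\log Z_2+\frac12<1.2$. \qed

\section{Details for the examples}

\subsection{Proof of Theorem~\ref{Thm:Sharp}}
\label{AppSharp}

This channel belongs, after a change of variable, to the solvable family of Wong \cite{Won64}. Its stationary density is $p_\infty(y)=1/(2\cosh^2y)$. With $\gamma_t$ the $\mathcal N(0,t)$ density, its transition density is
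\begin{equation}\label{Eq:Wong}
q_t(x,y)\,p_\infty(y)=\frac{1+e^{-2x}}{1+e^{-2y}}\,\gamma_t(y-x+t)+p_\infty(y)\,\Prob(|x-y+W_t|\le t),
\end{equation}
as can be checked in the Fokker-Planck equation.

(i) From $e^{2x}/4\le\cosh^2x\le e^{2x}$ for $x\ge0$, we get
\[
\tfrac56t+\log\tfrac3t\le K\le t+\log\tfrac{12}t .
\]
Hence $K\to\infty$ and $1+K\le5t$. For $0\le x\le t/2$, formula \eqref{Eq:Wong} gives
\[
q_{2t}(x,x)\le1+\frac{2e^{-t}\cosh^2x}{\sqrt{4\pi t}}\le2 .
\]
Comparing with $p_\infty$ and applying Jensen's inequality,
\[
I(X_0;X_t)\le\E\log q_t(X_0,X_t)\le\E\log q_{2t}(X_0,X_0)\le\log2 .
\]

Next, let $D=X_s+s-X_0=W_s+\int_0^s(1-\tanh X_u)\,du$. For $u\le s\le t/4$ we have $X_u\ge t/12+W_u$. Since $0\le1-\tanh z\le2e^{-z/3}$,
\[
\E|D|\le\sqrt s+2se^{-t/72}\le\sqrt s\,\big(1+\sqrt t\,e^{-t/72}\big)\le5\sqrt s .
\]
The Laplace law maximizes entropy for a given absolute moment, so
\[
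I(X_0;X_s)\ge H(X_0)-H(D)\ge\log\frac t6-\log(10e\sqrt s).
\]
The claim follows, because $\log(120e\sqrt5)<7$.

(ii) Let $X_0=T+B\sqrt T+\xi$, where $B$ is a fair bit and $\xi$ is an independent uniform variable on $[0,1]$. As $T\to\infty$, we have $K/T\to2$. Let $Z$ be an independent standard Gaussian and $r\in\{0,1\}$. By \eqref{Eq:Wong}, the density of $X_{T+r\sqrt T}$ given $B=k$ is within $o(1)$ in $L^1$ of
\[
\mathbf 1\{y>0\}\,\gamma_T\big(y-(k-r)\sqrt T\big)+p_\infty(y)\,\Prob(k+Z\le r).
\]
The first term has mass $o(1)$ on $|y|\le T^{1/4}$, and the second has mass $o(1)$ outside this set. Mutual information with a bit is uniformly continuous in total variation. Hence
\[
I(B;X_{T+r\sqrt T})\to i(r):=I(B;\max(B+Z,r)).
\]
We have $\delta:=i(0)-i(1)>0$, because the likelihood ratio of $B$ given $B+Z$ is not constant on $(0,1)$. For large $T$, the bit $B$ is a function of $X_0$, and so
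\[
I(X_0;X_T\,|\,X_{T+\sqrt T})\ge I(B;X_T)-I(B;X_{T+\sqrt T})\ge\delta/2 .
\]
By Lemma~\ref{Lem:Id}, some $t\in[T,T+\sqrt T]$ has $J_b(X_0;X_t)\ge\delta/\sqrt T$. For large $T$, this is at least $\frac\delta2\sqrt{1+K}/t$. \qed

\subsection{Proof of Theorem~\ref{Thm:Plane}}
\label{AppPlane}

For $N\ge2$, let $w(y)=e^{N\tanh y}$, and let $X=(Y,Z)$ solve
\[
dY_t=-Y_t\,dt+\sqrt2\,dW^1_t,\qquad dZ_t=-w(Y_t)Z_t\,dt+\sqrt{2w(Y_t)}\,dW^2_t .
\]
The generator $(\partial_y^2-y\partial_y)+w(y)(\partial_z^2-z\partial_z)$ is symmetric for the standard Gaussian law, which we take as the input. Given the path of $Y$, the variables $Z_0$ and $Z_t$ are jointly Gaussian, with standard marginals and correlation $e^{-A}$, where $A=\int_0^tw(Y_u)\,du$. Put $\ell=-\log(1-e^{-A})$. For fixed $t$,
\begin{equation}\label{Eq:Ell}
(\log\tfrac1A)_+\le\ell\le\log(1+\tfrac1A)\le N+O(1).
\end{equation}
The chain rule and convexity of KL divergence give
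\[
I(X_0;X_t)\le I(Y_0;Y_t)-\tfrac12\E\log(1-e^{-2A})\le\tfrac12\E\ell+O(1).
\]

For a lower bound, write $D=Z_t-Z_0=\sqrt2\,e^{-\ell/2}\xi$, where $\xi$ is standard Gaussian and independent of $\ell$. The variable $D$ is symmetric, and $\log|D|$ has variance $O(N^2)$. Therefore
\[
H(D)=\log2+H(\log|D|)+\E\log|D|\le-\tfrac12\E\ell+\log N+O(1).
\]
It follows that $I(X_0;X_t)\ge I(Z_0;Z_t)\ge H(Z_t)-H(D)\ge\frac12\E\ell-\log N-O(1)$.

By continuity of the paths, $\frac1N\log A\to\max_{u\le t}\tanh Y_u$ almost surely. Bounded convergence and \eqref{Eq:Ell} now give
\[
\lim_{N\to\infty}\frac{I(X_0;X_t)}N=\frac12\,\E\Big[\min_{u\le t}\,(-\tanh Y_u)_+\Big].
\]
The right side is strictly decreasing in $t$, since with positive probability $Y$ is negative on $[0,s]$ and reaches zero in $(s,t)$. Hence $I(X_0;X_s)-I(X_0;X_t)$ grows linearly in $N$. \qed

\end{document}
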